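# When Is Adjusted Correlation Thresholding Consistent? The Case of Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted correlation thresholding (ACT), due to Fan, Guo and Zheng, estimates the number $K$ of common factors by comparing bias-corrected eigenvalues of the sample correlation matrix with $1+\sqrt{p/(n-1)}$. The correction is designed for the $K$ spiked eigenvalues, but it is applied to the noise eigenvalues too. We determine what it does to them. We assume that $K$ is fixed, that $p/n\to\rho\in(0,\infty)$, and that the errors are independent Gaussians whose variance shares stay away from zero and have a limiting distribution. If the noise spectrum has a regular upper edge and the factors separate from it, the leading corrected noise eigenvalues fluctuate on the scale $n^{-1/3}$. Their joint limit is an explicit functional of the Airy$_1$ point process, however strong the factors are. Suppose further that the factors stay above the signal strength $1+\sqrt\rho$, and that the search range exceeds $K$ and is at most a fixed fraction of $n$. Then ACT is consistent if and only if the total communality grows faster than $p^{2/3}$. Below that order it overestimates with a universal limiting probability larger than $6e^{-5}>4\%$, contrary to the consistency theorem stated for it. We find the threshold increases that restore consistency. We also show that the cap on the search range can be dropped when $\rho<9$, but not in general when $\rho>9$.

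## 1 Introduction

Most uses of a high dimensional factor model begin with a choice of the number $K$ of factors. When the $p$ variables have different units, it is natural to base this choice on correlations. Guttman (1954) showed that at most $K$ eigenvalues of the population correlation matrix $R$ exceed one. Fan, Guo and Zheng (2019), henceforth FGZ, gave conditions for equality and turned it into the estimator ACT.

Let $n$ be the sample size and $N=n-1$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the sample correlation matrix $\hat R$, with $\hat\lambda_k=0$ for $k>p$. After collecting terms, the corrected eigenvalue $\hat\lambda_j^C$ of FGZ is given by
$$
\frac{N}{\hat\lambda_j^C}=\frac{j}{\hat\lambda_j}+\sum_{k=j+1}^{N}\frac1{\hat\lambda_j-\hat\lambda_k}+\frac4{\hat\lambda_j-\hat\lambda_{j+1}},\qquad j\le\min(p-1,N).\tag{1}
$$
The last term comes from the artificial eigenvalue $(3\hat\lambda_j+\hat\lambda_{j+1})/4$ in their definition. We consider
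$$
\hat K=\max\{j\le r_{\max}:\hat\lambda_j^C>s_n\},\qquad s_n=1+\sqrt{p/N}+\omega_nN^{-1/3},\tag{2}
$$
where $\max\emptyset=0$ and $0\le\omega_n=o(n^{1/3})$. ACT is the case $\omega_n=0$.

Three lines of earlier work bear on (1) and (2). The first concerns selection rules. Bai and Ng (2002), Onatski (2010) and Ahn and Horenstein (2013) use penalties, gaps and ratios of covariance eigenvalues. Akama and Tian (2024) locate correlation eigenvalues to first order and compare ACT with the broken-stick rule. Li et al. (2026) show that heavy tails create spurious outliers of $\hat R$. The failure of ACT found below occurs with Gaussian data and no spurious outlier.

The second line concerns eigenvalues that separate from the bulk. Bai and Ding (2012) estimate such spikes by inverting an empirical Stieltjes transform. FGZ prove consistency of (1) for spikes of correlation matrices. Morales-Jimenez et al. (2021) obtain Gaussian limits for the uncorrected spikes of $\hat R$.

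The third line concerns the spectral edge. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) prove the Tracy–Widom law for $\hat R$ when $R=I$. Limits of finitely many eigenvalues do not determine (1), because the limiting sum diverges. Landon and Sosoe (2019) renormalize this sum for the top eigenvalue of the Gaussian orthogonal ensemble, in a study of spin glasses. Theirs is the closest result known to us. Related edge functions appear in Lambert and Paquette (2020), Huang and Zhang (2024) and Bykhovskaya, Gorin and Sodin (2025).

Since $K$ is unknown, ACT must apply (1) to eigenvalues that are not spikes. What does the correction do to them? The proof of the consistency theorem in FGZ (Theorem 6 of the arXiv version) uses $\hat\lambda^C_{K+1}\le1+\sqrt\rho+o_p(1)$. This does not say on which side of the threshold $\hat\lambda^C_{K+1}$ falls. Nor does it cover later indices, since the corrected eigenvalues are not ordered.

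Under the assumptions of Section 2, which include fixed $K$ and independent Gaussian errors, we obtain the following answers.

- First, at a regular edge from which the factors separate, we find the joint limit law of $\hat\lambda^C_{K+1},\hat\lambda^C_{K+2},\dots$ (Theorems 1 and 2). After centering and scaling, it is the same for bounded, weak and pervasive factors, and for equal or unequal error variances.

- Second, let $h$ be the total communality, that is, the sum over variables of the share of variance explained by the factors. For factors above the signal strength $1+\sqrt\rho$ and an admissible search range, we prove
$$
P(\hat K=K)\to1\quad\text{if and only if}\quad\omega_n+h/p^{2/3}\to\infty
$$
(Theorem 3). For ACT with $h=o(p^{2/3})$, the error $\hat K-K$ has a limit law depending only on $\lim(r_{\max}-K)$, and it is positive with probability above $6e^{-5}$ (Theorem 4).

- Third, every search range beyond $K$ is admissible when $\rho<9$. When $\rho>9$ and $h=o(p)$, an unrestricted search returns at least $n-1-K$ factors with probability tending to one (Theorem 5).

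Section 2 states the model. Section 3 describes the corrected eigenvalues, Section 4 draws the consequences for $\hat K$, and Section 5 concludes. The longer proofs are in the appendix.

## 2 The Factor Model

We observe $n$ independent copies of $\mathbf y=\boldsymbol\alpha+B\mathbf f+\boldsymbol\epsilon\in\mathbb R^p$. Shifting or rescaling variables does not change $\hat R$, so we take zero means and unit variances.

**Assumption (a).** The number $K\ge0$ is fixed, $\mathrm E\mathbf f=0$, $\mathrm{Cov}(\mathbf f)=I_K$, and $\mathrm E\|\mathbf f\|^4$ is bounded. The error $\boldsymbol\epsilon\sim N(0,\Psi)$ is independent of $\mathbf f$, and $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_p)$.

**Assumption (b).** $\rho_n=p/N\to\rho\in(0,\infty)$.

**Assumption (c).** $\min_i\psi_i\ge c_0>0$, and the empirical distribution of the $\psi_i$ converges to a law $H$.

These assumptions hold throughout. We have $R=BB^T+\Psi$ and $h=\sum_i(1-\psi_i)$. Statements about the $K$th eigenvalue are void when $K=0$. Put $M=N-K$, $\bar\psi=\limsup_n\max_i\psi_i\le1$, and
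$$
\varphi(\theta)=\theta+\rho\int\frac{\theta t}{\theta-t}\,dH(t),\qquad \Pi(\theta)=\frac{\theta}{\varphi(\theta)}(\theta-\Psi)^{-1}.
$$
The derivative $\varphi'(\theta)=1-\rho\int t^2(\theta-t)^{-2}dH(t)$ increases on $(\bar\psi,\infty)$. Let $\underline F$ be the law whose Stieltjes transform solves $z=\varphi(-1/\underline m(z))$. For $\theta<0$ the integrand in $\varphi$ increases with $t$, so
$$
e_-:=\sup_{\theta<0}\varphi(\theta)\le(\sqrt\rho-1)_+^2,\quad\text{with equality if }H=\delta_1.\tag{3}
$$
We write "w.h.p." for "with probability tending to one".

**Lemma 1.** *We can write*
$$
\hat R=QQ^T+W,\qquad W=(\sqrt{a_ia_k}\,v_i^Tv_k)_{i,k\le p},
$$
*where $Q$ is $p\times K$ and $0<a_i\le1$. The $v_i$ are independent and uniform on the unit sphere of $\mathbb R^M$, and they are independent of $(Q,A)$, where $A=\mathrm{diag}(a_i)$. W.h.p.,*
$$
\max_i|a_i/\psi_i-1|\le n^{-2/5}.\tag{4}
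$$
*If $\bar\psi<\theta<\liminf\lambda_K(R)$, then for some $c>0$, w.h.p.,*
$$
Q^T\Pi(\theta)Q\succeq(1+c)I_K.\tag{5}
$$

**Proof.** Choose an orthonormal basis of the centered vectors in $\mathbb R^n$, depending only on the factors, such that the centered factor series lie in the span of its first $K$ vectors. In this basis the $i$th centered series, divided by $\sqrt N$, is
$$
\big(\Gamma b_i+\sqrt{\psi_i/N}\,g_i,\ \sqrt{\psi_i/N}\,g_i'\big)\in\mathbb R^K\times\mathbb R^M.
$$
Here $b_i^T$ is the $i$th row of $B$, and $\Gamma^T\Gamma=I_K+O_p(n^{-1/2})$ is the sample covariance of the factors. The $g_i,g_i'$ are independent standard Gaussian vectors, independent of $\Gamma$. The squared lengths of the displayed vectors are $1+O_p(\sqrt{\log n/n})$, uniformly in $i$.

Normalize these vectors to $(q_i,\sqrt{a_i}\,v_i)$ with $v_i=g_i'/\|g_i'\|$, and let $Q$ have rows $q_i^T$. The length and direction of $g_i'$ are independent. This proves everything except (5).

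Put $D=(\theta-\Psi)^{-1}$. For some $\delta>0$ we eventually have $\lambda_K(R)\ge\theta+\delta$, which is equivalent to $B^T(\theta+\delta-\Psi)^{-1}B\succeq I$. Hence $B^TDB\succeq(1+\delta/\theta)I$.

Let $G_0$ have rows $g_i^T$. Then $N^{-1}G_0^T\Psi DG_0\to(\varphi(\theta)/\theta-1)I$ in probability. The projection of $N^{-1/2}D^{1/2}\Psi^{1/2}G_0$ onto the range of $D^{1/2}B$ is $O_p(n^{-1/2})$, so the cross terms are negligible relative to these two terms. Therefore $Q^TDQ\succeq(1-o_p(1))\,\theta^{-1}(\varphi(\theta)+\delta)I$. ∎

To compare $W$ with a Gaussian matrix, let $Mr_1,\dots,Mr_p$ be chi-square variables with $M$ degrees of freedom, independent of each other and of the data. Put
$$
S=(\sqrt{r_ir_k}\,W_{ik}),\qquad \underline S=\sum_ia_ir_iv_iv_i^T,\qquad\underline W=\sum_ia_iv_iv_i^T.
$$
Given $(Q,A)$, the matrix $S$ is the sample covariance of $M$ observations from $N(0,A)$. Underlining does not change the nonzero eigenvalues, and $\|W-S\|=o_p(1)$. The known results on $S$ that we use are listed in Appendix A as (G1)–(G2) and (L1)–(L3).

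## 3 Properties of the corrected eigenvalues

### 3.1 First order behavior

**Lemma 2.** *The empirical distribution of $\hat\lambda_1,\dots,\hat\lambda_N$ converges in probability to $\underline F$. Let $\theta>\bar\psi$ satisfy $\varphi'(\theta)>0$. Then $\hat\lambda_{K+1}\le\varphi(\theta)$ w.h.p. If also $\liminf\lambda_K(R)>\theta$, then $\hat\lambda_K\ge\varphi(\theta)$ w.h.p. and $\hat\lambda_K^C\ge\theta-o_p(1)$.*

**Proof.** The first claim follows from (G1), since $QQ^T$ has bounded rank. Put $x=\varphi(\theta)$. Applying (G2) with a slightly smaller $\theta$ gives $\hat\lambda_{K+1}\le\lambda_1(W)\le x-c$ w.h.p., for some $c>0$.

The resolvent of $W$ is then Lipschitz near $x$. Thus (G1) gives $u^T[(x-W)^{-1}-\Pi(\theta)]u'\to0$ for $u,u'$ in an orthonormal basis of the range of $Q$. By (5), $Q^T(x-W)^{-1}Q\succeq I$ w.h.p., which means $\hat\lambda_K\ge x$. The right side of (1) decreases in $\hat\lambda_j$, so $1/\hat\lambda_K^C\le-\underline m(x)+o_p(1)=1/\theta+o_p(1)$. ∎

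The next lemma shows that false discoveries can come only from the two ends of the spectrum.

**Lemma 3.** *Put $s=1+\sqrt\rho$ and fix $\delta>0$. W.h.p., every $j$ with $\hat\lambda_j^C>s_n$ satisfies $\hat\lambda_j\ge\varphi(s)-\delta$ or $j\ge(1-\delta)N$. The second alternative can be omitted if $e_-<s$.*

**Proof.** Passing to subsequences, assume that the empirical distribution converges almost surely. Suppose that along some subsequence $\hat\lambda^C_{j_n}>s_n$ and $\hat\lambda_{j_n}\to x\le\varphi(s)-\delta$. By (1), $\hat\lambda_j^C\le\hat\lambda_j$, so $x\ge s$. By (1) and Fatou's lemma,
$$
J:=\int_{y<x}\frac{d\underline F(y)}{x-y}\le\frac1s.
$$
The density of $\underline F$ is continuous at $x$, so it must vanish there. Hence $w=-\underline m(x)$ is real, and
$$
w=\lim_{\eta\downarrow0}\int\frac{x-y}{(x-y)^2+\eta^2}\,d\underline F(y)\le J\le1/s<1.
$$
Since $H$ lives on $[0,1]$, we may pass to the limit in the equation for $\underline m$. This gives $w\ne0$ and $x=\varphi(1/w)$. If $w>0$, then $x\ge\varphi(s)$, because $\varphi$ increases on $[s,\infty)$. That is excluded. So $w<0$ and $s\le x\le e_-$. Then $\rho>1$ by (3), and $\underline F((e_-,\infty))=1$ by (G2). It follows that $j_n/N\to1$. ∎

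### 3.2 The limit law at the edge

Call the edge *regular* if $\varphi'$ has a zero $\xi>\bar\psi$. In that case define $\xi_n>\max_i\psi_i$ and $\sigma$ by
$$
\frac1N\sum_{i=1}^p\frac{\psi_i^2}{(\xi_n-\psi_i)^2}=1,\qquad\sigma=\Big(\frac{2\xi^2}{\varphi''(\xi)}\Big)^{1/3}.\tag{6}
$$
Then $\xi_n\to\xi$. If $H=\delta_1$, which is equivalent to $h=o(p)$, the edge is regular with $\xi=1+\sqrt\rho$ and $\sigma=\rho^{1/6}(1+\sqrt\rho)^{2/3}$.

Let $\chi_1>\chi_2>\cdots$ be the Airy$_1$ point process, the edge limit of the Gaussian orthogonal ensemble. Define
$$
Y(\zeta)=\lim_{T\to\infty}\Big\{\sqrt{T/2}+\sum_{k\ge1}\Big(\frac1{\chi_k-\zeta}-\frac{\chi_k}{\chi_k^2+T^2}\Big)\Big\}.\tag{7}
$$
The limit exists in probability by Lemma 5. Put
$$
Y^{[j]}(\zeta)=Y(\zeta)-\sum_{k\le j}\frac1{\chi_k-\zeta},\qquad Z_j=Y^{[j]}(\chi_j)-\frac4{\chi_j-\chi_{j+1}}.\tag{8}
$$
Thus $-Y^{[j]}(\chi_j)$ is a renormalization of the divergent sum $\sum_{k>j}(\chi_j-\chi_k)^{-1}$.

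**Theorem 1.** *Under Assumptions (a)–(c), suppose that the edge is regular and $\liminf\lambda_K(R)>\xi$. Put $\hat Z_j=N^{1/3}(\hat\lambda^C_{K+j}-\xi_n)/\sigma$.*

*(i) For each fixed $L$, $(\hat Z_1,\dots,\hat Z_L)\to(Z_1,\dots,Z_L)$ in distribution.*

*(ii) For all $t\in\mathbb R$ and $\delta>0$ there are $L$ and $\varepsilon>0$ such that $\limsup_nP(\max_{L<j\le\varepsilon n}\hat Z_j>t)\le\delta$.*

**Theorem 2.** *(i) Given $(\chi_k)_{k>L}$, which determines $(Z_j)_{j>L}$, the vector $(Z_1,\dots,Z_L)$ has an everywhere positive density on $\mathbb R^L$.*

*(ii) $Z_j\to-\infty$ almost surely.*

*(iii) $P(Z_1>0)>6e^{-5}$.*

The proofs are in Appendices B–E.

**Remark 1.** Theorem 1 places no upper bound on the spikes. By Theorem 2(i), every ordering of $\hat\lambda^C_{K+1},\dots,\hat\lambda^C_{K+L}$ has positive limiting probability.

## 4 Consistency, threshold and search range

### 4.1 The exact condition for consistency

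Call $r_{\max}$ *admissible* if $K<r_{\max}\le\min(p-1,N)$ and at least one of the conditions $\limsup r_{\max}/n<1$ and $e_-<1+\sqrt\rho$ holds.

**Theorem 3.** *Under Assumptions (a)–(c), let $\liminf\lambda_K(R)>1+\sqrt\rho$ and let $r_{\max}$ be admissible. Then $P(\hat K\ge K)\to1$, and*
$$
P(\hat K=K)\to1\quad\text{if and only if}\quad\omega_n+h/p^{2/3}\to\infty.
$$

**Theorem 4.** *In the setting of Theorem 3, suppose that $H=\delta_1$, that $r_{\max}-K\to r\in\{1,2,\dots,\infty\}$, and that*
$$
\tau_n:=N^{1/3}(s_n-\xi_n)/\sigma\to\tau<\infty.
$$
*Then $\hat K-K$ converges in distribution to $\max\{j\le r:Z_j>\tau\}$. This limit is finite, and it takes every integer value from $0$ to $r$ with positive probability. For ACT, that is, $\omega_n=0$:*

*(i) if $h=o(p^{2/3})$, then $\tau=0$ and $\lim P(\hat K>K)\in(6e^{-5},1)$;*

*(ii) if $h/p^{2/3}\to\kappa$ and $\min_i\psi_i\to1$, then $\tau=\kappa\,\rho^{-1/2}(1+\sqrt\rho)^{1/3}$.*

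**Proof of Theorems 3 and 4.** Put $s=1+\sqrt\rho$. We have $\varphi'(s)\ge0$, with equality only for $H=\delta_1$. Lemma 2 with $s<\theta<\liminf\lambda_K(R)$ gives $\hat K\ge K$ w.h.p.

Suppose $H\ne\delta_1$, so that $h$ is of order $p$. Choose $\theta\in(1,s)$ with $\varphi'(\theta)>0$. Then $\hat\lambda_{K+1}\le\varphi(\theta)<\varphi(s)$ w.h.p. By Lemma 3 and admissibility, $\hat K=K$ w.h.p.

Suppose now $H=\delta_1$. Put $g(t)=t^2(1+\sqrt{\rho_n}-t)^{-2}$, so that $\rho_ng(1)=1$. The mean value theorem, applied to the sum in (6) as a function of $\xi_n$, gives
$$
1+\sqrt{\rho_n}-\xi_n=\Big(\frac{\sqrt\rho}2+o(1)\Big)\frac1N\sum_i\{g(1)-g(\psi_i)\}.\tag{9}
$$
On $[c_0,1]$ the derivative $g'$ lies between two positive constants. Hence (9) is of exact order $h/p$, and $\tau_n\ge0$ is of exact order $\omega_n+h/p^{2/3}$. If $\min\psi_i\to1$, then (9) equals $(s+o(1))h/p$. This gives the stated values of $\tau$.

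Here $\varphi(s)=s^2$ is the right endpoint of the support of $\underline F$. By Lemma 3 and admissibility, for each $\varepsilon>0$, w.h.p. no index in $[\varepsilon n,r_{\max}]$ passes the threshold. The index $K+j$ passes exactly when $\hat Z_j>\tau_n$. By Theorem 1(ii) with $t=0$, up to an event of arbitrarily small probability only a bounded number of indices $j$ need be considered.

If $\tau_n\to\infty$, Theorem 1(i) now gives consistency. If $\tau_n\to\tau$, it gives the limit in Theorem 4, because the $Z_j$ have no atoms and tend to $-\infty$. Choose $L$ so large that $P(\sup_{j>L}Z_j\le\tau)>0$. Theorem 2(i) then shows that each value has positive probability, and Theorem 2(iii) gives the numerical bound.

Finally, suppose that $\omega_n+h/p^{2/3}$ is bounded along a subsequence. Then $H=\delta_1$, and Theorem 4 applies along a further subsequence. So $\hat K$ is not consistent. ∎

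**Remark 2.** Take equicorrelated Gaussian data with correlation $p^{\delta-1}$, where $0<\delta<1$, and let $p=n-1$ and $r_{\max}\ge2$. Then $K=1$, $h=p^\delta$ and $\lambda_1(R)\to\infty$. All hypotheses of Theorem 6 of FGZ hold. Yet ACT is consistent exactly when $\delta>2/3$. Its margin of safety comes entirely from the variance that the factors take away from the standardized errors.

**Remark 3.** Within the family (2), consistency over the whole class of Theorem 3 holds exactly when $\omega_n\to\infty$. For example, the threshold $1+\sqrt{p/N}+N^{-1/3}\log\log n$ suffices. It leaves the required signal strength $1+\sqrt\rho$ unchanged.

### 4.2 The search range

**Theorem 5.** *Let Assumptions (a)–(c) hold. If $\rho<9$, every $r_{\max}$ with $K<r_{\max}\le\min(p-1,N)$ is admissible. If $e_->1+\sqrt\rho$ and $r_{\max}=N$, then $\hat K\ge N-K$ w.h.p. When $h=o(p)$, the condition $e_->1+\sqrt\rho$ is equivalent to $\rho>9$.*

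**Proof.** The statements about $\rho$ follow from (3). Choose $\delta>0$ with $e_--2\delta>1+\sqrt\rho$. By (G2), $\hat\lambda_M\ge\lambda_M(W)\ge e_--\delta$ w.h.p., whereas $\hat\lambda_{N+1}=0$. Let $j\ge M$ be the first index with $\hat\lambda_j-\hat\lambda_{j+1}\ge\delta/(K+1)$. Then $j\le N$ and $\hat\lambda_j\ge e_--2\delta$. By (1), $N/\hat\lambda_j^C\le N/\hat\lambda_j+O(1)$, so $\hat\lambda_j^C>s_n$. ∎

## 5 Conclusions

At a regular edge, the bias correction sends the leading noise eigenvalues to the detection threshold $\xi$, with universal fluctuations of order $n^{-1/3}$. When $h=o(p)$, the threshold of ACT lies above their center by an amount of order $h/p$. Comparing the two scales gives the exponent $2/3$.

Our proofs use Gaussian errors and a diagonal $\Psi$, and we make no claim for other error laws. We have not treated an unrestricted search in the boundary case $e_-=1+\sqrt\rho$. We have bounded the universal error probability but have not computed it.

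## Appendix A. Known results and notation

We condition on $(Q,A)$ in the event where (4) holds and (5) holds for the values of $\theta$ in use. Constants are uniform over this event. Below, $u,u'$ are unit vectors that depend only on $(Q,A)$.

The following global results are from Silverstein (1995), Silverstein and Choi (1995), Bai and Silverstein (1999) and Rubio and Mestre (2011). Limits are in probability.

**(G1)** The spectral distribution of $\underline S$ converges to $\underline F$. For fixed $z\in\mathbb C^+$, $u^T[(z-S)^{-1}-z^{-1}(I+\underline m(z)A)^{-1}]u'\to0$.

**(G2)** The function $\underline m$ extends continuously to $\mathbb R\setminus\{0\}$, where $\pi^{-1}\mathrm{Im}\,\underline m$ is the density of $\underline F$. If $\theta>\bar\psi$ and $\varphi'(\theta)>0$, then $\underline m(\varphi(\theta))=-1/\theta$ and $\lambda_1(S)\le\varphi(\theta)$ w.h.p. If $\rho>1$, then $e_->0$ is the left endpoint of the support of $\underline F$, and $\lambda_M(S)\to e_-$.

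From now on assume the hypotheses of Theorem 1. Let $\varphi_A(\theta)=\theta+M^{-1}\sum_i\theta a_i/(\theta-a_i)$, and let $\xi_A>\max a_i$ be the zero of $\varphi_A'$. Put
$$
e_+=\varphi_A(\xi_A),\qquad \ell=\{\xi_A^4\varphi_A''(\xi_A)/2\}^{1/3}M^{-2/3}.
$$
The root $\xi_A$ is increasing and homogeneous of degree one in $(a_i)$. Replacing $M$ by $N$ changes it by $O(1/n)$. So (4) gives
$$
\xi_A=\xi_n+O(n^{-2/5}),\qquad \xi_A^2/(N\ell)=(\sigma+o(1))N^{-1/3}.\tag{10}
$$

Write $X\prec X'$ if, for all $\epsilon,D>0$ and large $n$, $P(|X|>n^\epsilon X')\le n^{-D}$, uniformly in all indices. For instance, $\|W-S\|\prec n^{-1/2}$. Let $m_A$ be the Stieltjes transform solving $z=\varphi_A(-1/m_A)$, and let $\gamma_j$ be the upper $j/M$ quantile of its law.

At a regular edge the following local results hold for some $c>0$ (Lee and Schnelli, 2016; Knowles and Yin, 2017; Yang, 2019).

**(L1)** For $|z-e_+|\le c$ and $\eta=\mathrm{Im}\,z\ge n^{-9/10}$, we have $m_A(z)+1/\xi_A=O(|z-e_+|^{1/2})$ and
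$$
M^{-1}\mathrm{tr}(\underline S-z)^{-1}-m_A\prec(n\eta)^{-1},\qquad u^T[(z-S)^{-1}-z^{-1}(I+m_AA)^{-1}]u'\prec(n\eta)^{-1/2}.
$$

**(L2)** For $j\le cn$, the $j$th eigenvalue and unit eigenvector $w_j$ of $S$ satisfy $\lambda_j(S)-\gamma_j\prec n^{-2/3}j^{-1/3}$ and $(u^Tw_j)^2\prec1/n$. Also $(e_+-\gamma_j)/\ell=(3\pi j/2)^{2/3}\{1+O((j/n)^{1/3})\}$.

**(L3)** For fixed $L$, $((\lambda_j(S)-e_+)/\ell)_{j\le L}\to(\chi_j)_{j\le L}$ in distribution.

Suppose a measure $\mu$ on the eigenvalues of $S$ and $\underline S$ has total mass at most one and puts mass $\prec1/n$ on each of the first $cn$. By (L2), for $z=e_++i\eta$ with $\ell\le\eta\le1$,
$$
\int|x-z|^{-1}d\mu(x)\prec1,\qquad\int|x-z|^{-2}d\mu(x)\prec\eta^{-1/2}.\tag{11}
$$

With $z=e_++\ell\zeta$, define
$$
Y_S(\zeta)=\ell\Big\{\mathrm{tr}(\underline S-z)^{-1}+\frac M{\xi_A}\Big\},\qquad Y_R(\zeta)=\ell\Big\{\sum_{k=K+1}^N\frac1{\hat\lambda_k-z}+\frac M{\xi_A}\Big\}.
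$$
Define $Y_W$ like $Y_S$, with $\underline W$ in place of $\underline S$. These are Nevanlinna functions, that is, holomorphic maps of $\mathbb C^+$ into its closure. A family of such functions that is bounded at one point is precompact under locally uniform convergence. This convergence implies vague convergence of the representing measures. As in (8), a superscript $[j]$ removes the $j$ largest poles.

## Appendix B. The Gaussian matrix

Result (L3) identifies the poles of a limit of $Y_S$ but not its additive constant. The local law does not fix the constant either, because it loses a factor $n^\epsilon$. We remove that loss with a loop equation, as Bourgade, Mody and Pain (2022) do for $\beta$-ensembles. Describing the edge by a Nevanlinna function close to $\sqrt\zeta$ follows Huang and Zhang (2024).

**Lemma 4.** *For $1\le T\le n^{1/5}$, $\mathrm E|Y_S(iT)-\sqrt{iT}|^2\le C/T$.*

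**Proof.** Let $\eta=\ell T$, $z=e_++i\eta$, $G=(\underline S-z)^{-1}$, $m=M^{-1}\mathrm{tr}\,G$ and $y=Y_S(iT)$. The vectors $x_i=\sqrt{r_i}\,v_i$ are independent $N(0,I/M)$. Put $\mathcal P=\mathcal P(m)=m\{z-\varphi_A(-1/m)\}$. Since $1+zm=M^{-1}\sum_ia_ix_i^TGx_i$,
$$
\mathcal P=\frac1M\sum_i\frac{a_i}{1+a_im}\big\{(1+a_im)\,x_i^TGx_i-m\big\}.
$$
Gaussian integration by parts in $x_i$ gives
$$
\mathrm E\big[\{(1+a_im)x_i^TGx_i-m\}\Phi\big]=\frac1M\mathrm E\big[-a_ix_i^TG^2x_i\,\Phi+(Gx_i)^T\nabla_{x_i}\Phi\big].
$$
Take $\Phi=\overline{\mathcal P}/(1+a_im)$, and note that $\nabla_{x_i}m=-2a_iG^2x_i/M$.

Let $\Omega$ be the event that $\|S\|\le C$ and $|y|\le n^{1/100}\sqrt T$. By (L1) and (L2), $P(\Omega^c)$ is smaller than any power of $n$. We always have $|1+a_im|\ge\eta/|z|$, since $\mathrm{Im}(zm)\ge0$. So all integrands have polynomially bounded moments, and $\Omega^c$ is negligible.

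On $\Omega$ we have $|1+a_im|\ge c$ by regularity. We also have $\sum_ia_i\|Gx_i\|^2\le CM\,\mathrm{Im}\,m/\eta$ there. Summing over $i$ and using $\|G\|\le1/\eta$ and $M\eta\ge1$,
$$
\mathrm E|\mathcal P|^2\le C\,\mathrm E\,1_\Omega\Big\{\frac{\mathrm{Im}\,m}{M\eta}|\mathcal P|+\frac{\mathrm{Im}\,m}{(M\eta)^2}|\mathcal P'(m)|\Big\}+n^{-10}.\tag{12}
$$

Now $m=-1/\xi_A+y/(M\ell)$. By Taylor expansion and the definition of $\ell$, on $\Omega$,
$$
\tilde{\mathcal P}:=\frac{\mathcal P}{m\ell}=iT-y^2+O(n^{-1/3}|y|^3)=iT-y^2+o(1).
$$
On $\Omega$ we also have $|\mathcal P'|\le C(\ell|\tilde{\mathcal P}|+n^{-1/3}|y|)$ and $\mathrm{Im}\,m\le Cn^{-1/3}|y|$. Thus (12) becomes
$$
\mathrm E\,1_\Omega|\tilde{\mathcal P}|^2\le C\,\mathrm E\,1_\Omega\big\{|y||\tilde{\mathcal P}|/T+|y|^2/T^2\big\}+1.
$$
Since $|y|^2\le T+|\tilde{\mathcal P}|+1$, Young's inequality gives $\mathrm E\,1_\Omega|y^2-iT|^2\le C$. Finally, $\mathrm{Im}\,y\ge0$ implies $|y+\sqrt{iT}|\ge\sqrt{T/2}$. ∎

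**Lemma 5.** *The limit (7) exists in probability. Jointly with the convergence in (L3), $Y_S\to Y$ in distribution, locally uniformly on $\mathbb C^+$. Almost surely, $Y^{[j]}$ increases from $-\infty$ to $+\infty$ on $(\chi_{j+1},\infty)$.*

**Proof.** By Lemma 4, $Y_S$ is tight. In any joint subsequential limit $(\tilde Y,\chi)$, the measure of $\tilde Y$ is $\sum_k\delta_{\chi_k}$. The Nevanlinna representation gives, for some $\beta\ge0$ and all $T>0$,
$$
\tilde Y(\zeta)=\mathrm{Re}\,\tilde Y(iT)+\beta\zeta+\sum_k\Big(\frac1{\chi_k-\zeta}-\frac{\chi_k}{\chi_k^2+T^2}\Big).
$$
By Fatou's lemma, $\mathrm E|\tilde Y(iT)-\sqrt{iT}|^2\le C/T$ for $T\ge1$. Hence $\beta=0$ and $\tilde Y$ is given by (7). The limit is therefore unique.

The same bound shows that $\mathrm{Im}\,Y(iT)=\sum_kT/(\chi_k^2+T^2)$ is almost surely unbounded as $T\to\infty$. So $\sum_k1/|\chi_k|=\infty$, and monotone convergence gives $Y^{[j]}(x)\to\infty$ as $x\to\infty$. The derivative of $Y^{[j]}$ is positive, and there is a pole at $\chi_{j+1}$. ∎

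## Appendix C. From the Gaussian matrix to the correlation matrix

The bound $\|W-S\|\prec n^{-1/2}$ is much larger than the edge scale $\ell$. It does, however, control the resolvent at $z_0=e_++in^{-1/2}$. The resolvent identity and (11) give
$$
\|(W-z_0)^{-1}u\|^2\le(1+n^{1/2}\|W-S\|)^2\,\|(S-z_0)^{-1}u\|^2\prec n^{1/4}.\tag{13}
$$
A convexity argument then reaches the edge scale.

**Lemma 6.** *Let $z=e_++i\eta$ with $\ell\le\eta\le1$. Let $f\in C^2(\mathbb R)$ satisfy $f'(-\infty)=0$ and $|f''(x)|\le|x-z|^{-3}$. For each $\epsilon>0$ and large $n$, uniformly in $f$ and $\eta$,*
$$
\mathrm E\,|\mathrm{tr}f(\underline S)-\mathrm{tr}f(\underline W)|\le n^{7/12+\epsilon}.
$$

**Proof.** Splitting $f''$ into its positive and negative parts, we may assume that $f$ is convex. Then $\Phi(r)=\mathrm{tr}f(\sum_ia_ir_iv_iv_i^T)$ is convex in $r$, so
$$
\Lambda_0:=\sum_i(r_i-1)\,\partial_i\Phi(\mathbf 1)\ \le\ \Phi(r)-\Phi(\mathbf 1)\ \le\ \sum_i(r_i-1)\,\partial_i\Phi(r)=:\Lambda_1.
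$$
The $r_i$ are independent of the $v_i$, so $\mathrm E\Lambda_0=0$. Therefore $\mathrm E|\Phi(r)-\Phi(\mathbf 1)|\le\mathrm E|\Lambda_0|+\mathrm E\Lambda_1$. All variables below have polynomially bounded moments, so $\prec$ bounds pass to expectations.

*The term $\Lambda_0$.* We have $\partial_i\Phi(\mathbf 1)=(Wf'(W))_{ii}$. For $x\le e_+$, $0\le f'(x)\le C|x-z|^{-2}$. For all $x$, $f'(x)\le C\eta^{-2}$. Since $(\lambda_1(W)-e_+)_+\prec n^{-1/2}$, it follows that $f'(x)\prec n^{1/3}|x-z_0|^{-2}$ on the spectrum of $W$. By (13), $\partial_i\Phi(\mathbf 1)\prec n^{7/12}$. As $\mathrm{Var}\,r_i=2/M$, computing the conditional variance of $\Lambda_0$ gives $\mathrm E|\Lambda_0|\prec n^{7/12}$.

*The term $\Lambda_1$.* Integration by parts for the gamma law gives
$$
\mathrm E\Lambda_1=\frac2M\sum_i\mathrm E[r_i\,\partial_i^2\Phi(r)],\qquad\partial_i^2\Phi(r)=\iint\frac{f'(x)-f'(y)}{x-y}\,d\mu_i(x)\,d\mu_i(y).
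$$
Here $\mu_i$ is the spectral measure of $\underline S$ at the vector $\sqrt{a_i}\,v_i$. Its total mass is $a_i\le1$. Its mass at a nonzero eigenvalue $\lambda_j(S)$ is $\lambda_j(S)w_j(i)^2/r_i$. So (11) applies to $\mu_i$.

Fix $\epsilon'>0$ and put $d_x=e_++2n^{\epsilon'}\eta-x$. By (L2), outside a negligible event the spectrum lies in $\{x\le e_++n^{\epsilon'}\eta\}$. On that half-line, $cn^{-\epsilon'}d_x\le|x-z|\le Cd_x$. Integrating $f''\le Cn^{3\epsilon'}d_x^{-3}$ shows that the divided difference is at most
$$
Cn^{3\epsilon'}(d_x^{-1}d_y^{-2}+d_x^{-2}d_y^{-1}).
$$
By (11), $\partial_i^2\Phi(r)\prec\eta^{-1/2}$. Hence $\mathrm E\Lambda_1\prec n^{1/3}$. ∎

Apply Lemma 6 to the real and imaginary parts of $\frac12(x-z)^{-1}$. Since $7/12<2/3$, we get, for large $n$,
$$
\mathrm E|Y_W(iT)-Y_S(iT)|\le n^{-1/13},\qquad1\le T\le n^{1/5}.\tag{14}
$$
Next fix $T\ge1$ and $\eta=\ell T$. There is a convex $f$ as in Lemma 6 that vanishes for $x\le e_++\eta$ and exceeds $c/\eta$ for $x\ge e_++3\eta$. Markov's inequality gives
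$$
P(\lambda_1(W)>e_++3\ell T)\le P(\lambda_1(S)>e_++\ell T)+o(1).\tag{15}
$$

**Lemma 7.** *For fixed $\zeta\in\mathbb C^+$, $Y_R(\zeta)-Y_W(\zeta)\to0$ in probability.*

**Proof.** Let $z=e_++\ell\zeta$, with $\zeta$ in a compact subset of $\mathbb C^+$. Then $\|(W-z)^{-1}u\|\le Cn^{1/6}\|(W-z_0)^{-1}u\|$. The resolvent identity and (13) give, simultaneously for all such $\zeta$,
$$
u^T[(z-W)^{-1}-(z_0-W)^{-1}]u'\prec n^{-1/2+1/6+1/4}=n^{-1/12}.
$$
Similarly, $u^T[(z_0-W)^{-1}-(z_0-S)^{-1}]u'\prec n^{-1/4}$. Together with (L1) at $z_0$ and (4), this yields $u^T[(z-W)^{-1}-\Pi(\xi)]u'\to0$ in probability, uniformly in $\zeta$.

By (5) with $\theta=\xi$, the matrix $J=Q^T\Pi(\xi)Q-I$ is positive definite and satisfies $J\succeq cQ^TQ$. So $QJ^{-1/2}$ has bounded norm, and
$$
\Delta(\zeta):=\det\big(J^{-1/2}\{Q^T(z-W)^{-1}Q-I\}J^{-1/2}\big)\to1
$$
locally uniformly in probability. By Cauchy's estimate, $\Delta'/\Delta\to0$.

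Now $\Delta$ is a constant multiple of $\det(z-\hat R)/\det(z-W)$. Its logarithmic derivative therefore equals $Y_W-Y_R$, up to the terms $\ell/(z-\hat\lambda_k)$ for $k\le K$ and a term of size $O(\ell)$ from the zero eigenvalues. By Lemma 2 with $\theta$ slightly above $\xi$, $\hat\lambda_K\ge e_++c$ w.h.p. So these terms tend to zero. ∎

## Appendix D. Proof of Theorem 1

Put $x_j=(\hat\lambda_{K+j}-e_+)/\ell$ and $Z_{n,j}=Y_R^{[j]}(x_j)-4/(x_j-x_{j+1})$. Then (1) reads
$$
\frac N{\hat\lambda^C_{K+j}}=\frac{K+j}{\hat\lambda_{K+j}}+\frac M{\xi_A}-\frac{Z_{n,j}}\ell.\tag{16}
$$

*Part (i).* By Lemma 5, (14), Lemma 7 and the identity theorem, $Y_R\to Y$ in distribution. By (15), (L3) and $\hat\lambda_{K+1}\le\lambda_1(W)$, the variable $x_1$ is bounded above in probability. Along subsequences we may therefore assume, by Skorokhod's theorem, that almost surely $Y_R\to Y$ and $x_1$ stays bounded above.

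Vague convergence gives $x_j\to\chi_j$ for each $j$. Hence $Y_R^{[j]}\to Y^{[j]}$ on $\mathbb C^+$. On a compact subset of $\mathbb C\setminus(-\infty,\chi_{j+1}]$ we eventually have $|Y_R^{[j]}(\zeta)-Y_R^{[j]}(i)|\le C\,\mathrm{Im}\,Y_R(i)$. By Vitali's theorem the convergence is uniform there too. Thus $Z_{n,j}\to Z_j$, and (16) and (10) give (i).

*Part (ii).* Let $\mathcal N(X)=\#\{k:x_k\ge-X\}$ and $\gamma=2^{-64}/100$. We claim that there are $X_0$ and $\varepsilon_0>0$ such that, for large $n$, with probability at least $1-\delta/2$,
$$
\Big|\mathcal N(X)-\frac2{3\pi}X^{3/2}\Big|\le\gamma X^{3/2}\quad\text{for }X_0\le X\le\varepsilon_0n^{2/3}.\tag{17}
$$
By interlacing, $\mathcal N$ differs by at most $K$ from the corresponding count for $W$. So it suffices to treat $W$, with $\gamma/2$ in place of $\gamma$. For $X\ge n^{0.18}$ the claim follows from (L2) and $\|W-S\|/\ell\prec n^{1/6}$.

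For smaller $X$ we use compactness. The function $\sqrt\zeta$ has measure $\pi^{-1}\sqrt{|x|}\,dx$ on the negative axis. Hence there are $\gamma'>0$ and a finite set $\mathcal T\subset[1,2]$ with the following property. Any Nevanlinna function within $\gamma'$ of $\sqrt\zeta$ on $i\mathcal T$ has a measure $\nu$ satisfying
$$
\Big|\nu([-x,1])-\frac2{3\pi}x^{3/2}\Big|\le\gamma/2\quad\text{for all }x\in[1,2].
$$
Otherwise a sequence of counterexamples would converge to $\sqrt\zeta$ by the identity theorem, contradicting vague convergence.

Apply this to $2^{-k/2}Y_W(2^k\zeta)$ for $X_0/2\le2^k\le n^{0.18}$. By Lemma 4, (14) and Markov's inequality, the $k$th application fails with probability $O(2^{-k/2})$. These probabilities have a small sum when $X_0$ is large. By (15), a pole beyond $X_0/2$ is then also unlikely. This proves (17).

Work on the event (17), and let $X_0^{3/2}<j\le\varepsilon n$ with $\varepsilon$ small. Then $X=-x_j$ satisfies $X_0\le X\le\varepsilon_0n^{2/3}/2$ and $j\le X^{3/2}$. We have
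$$
Y_R^{[j]}(x_j)=\mathrm{Re}\,Y_R(i)-\sum_{k\le j}\frac{x_k}{x_k^2+1}+\sum_{k>j}\Big(\frac1{x_k+X}-\frac{x_k}{x_k^2+1}\Big).
$$
By (17) and summation by parts, the middle term, with its sign, is at most $X_0^{3/2}+3\sqrt X$.

Each term of the last sum is negative. If $|x_k|\le2X$, it is at most $-1/\{2(|x_k|-X)\}$. For $d=1,\dots,64$, the shell $2^{-d}X<|x_k|-X\le2^{1-d}X$ contains at least $2^{-d}X^{3/2}/4$ of these points, by (17). Each shell therefore contributes at most $-\sqrt X/16$. Consequently
$$
Z_{n,j}\le\mathrm{Re}\,Y_R(i)+X_0^{3/2}-j^{1/3}.
$$
Since $Y_R(i)$ is tight, for large $L$ we have $Z_{n,j}\le t-1$ for all $L<j\le\varepsilon n$, with probability at least $1-\delta$. Dropping the positive first term in (16) and using (10) gives $\hat Z_j\le t$ for these $j$. ∎

## Appendix E. Proof of Theorem 2

Part (ii) follows from Theorem 1 and the portmanteau theorem. For the other parts we use the Gibbs property of the Airy$_1$ process, which we derive in the form needed.

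**Lemma 8.** *Given $(\chi_k)_{k>L}$, the vector $(\chi_1,\dots,\chi_L)$ has density proportional to*
$$
\prod_{j<k\le L}(x_j-x_k)\prod_{j\le L}e^{-U(x_j)}\quad\text{on }x_1>\dots>x_L>\chi_{L+1},\qquad U'=Y^{[L]}.
$$

**Proof.** By (7), $Y^{[L]}$ is determined by $(\chi_k)_{k>L}$. Take $A=I$ and $M=2p$. The eigenvalues of $S$ have density proportional to $\prod_{j<k}|\lambda_j-\lambda_k|\prod_j\lambda_j^{(M-p-1)/2}e^{-M\lambda_j/2}$. The conditional density of the top $L$ rescaled eigenvalues thus has the stated form, with a convex $U_n$ satisfying
$$
U_n'(x)=Y_S^{[L]}(x)+\ell\Big\{\frac{M-p+1}{2(e_++\ell x)}+\frac M2-\frac M{\xi_A}\Big\}.
$$
Here $\xi_A=1+\sqrt{p/M}$ and $e_+=\xi_A^2$. So the last term is $O(\ell+M\ell^2)=o(1)$ for bounded $x$.

Realize the convergence in Lemma 5 almost surely. As in Appendix D, $U_n'\to Y^{[L]}$ locally uniformly on $(\chi_{L+1},\infty)$. Choose a point where $Y^{[L]}>1$, and normalize $U_n$ to vanish there. Convexity gives $e^{-U_n(x)}\le Ce^{-x}$ on the domain of $U_n$. So the conditional densities converge in $L^1$. Testing against bounded continuous functions of finitely many points proves the lemma. ∎

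*Proof of (i).* Fix $(\chi_k)_{k>L}$. The variable $Z_j$ depends only on $\chi_j,\chi_{j+1},\dots$. By (8) and Lemma 5, as a function of $\chi_j$ it has positive derivative and maps $(\chi_{j+1},\infty)$ onto $\mathbb R$. Thus $(\chi_1,\dots,\chi_L)\mapsto(Z_1,\dots,Z_L)$ is a triangular diffeomorphism onto $\mathbb R^L$, and Lemma 8 gives the claim.

*Proof of (iii).* Condition on $(\chi_k)_{k\ge2}$ and put $y=\chi_1-\chi_2$. Then $Z_1=Y^{[2]}(\chi_2+y)-5/y$. This increases in $y$ and has a unique zero $y_0>0$. So $Z_1>0$ exactly when $u=y/y_0-1$ is positive.

By Lemma 8, $u$ has density proportional to $(1+u)e^{-5u-\Lambda(u)}$ on $(-1,\infty)$, where $\Lambda(0)=\Lambda'(0)=0$ and
$$
\Lambda''(u)=y_0^2\sum_{k\ge3}\{\chi_2+y_0(1+u)-\chi_k\}^{-2}.
$$
This is positive and decreasing. With $b=\Lambda''(0)/2$, we get $\Lambda(u)\le bu^2$ for $u>0$ and $\Lambda(u)\ge bu^2$ for $u<0$.

Let $1+V$ have the gamma law with shape $2$ and rate $5$, so that $P(V>0)=6e^{-5}$. Let $V_\pm$ have the law of $|V|$ given $\pm V>0$. The conditional odds of $\{Z_1>0\}$ are at least
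$$
\frac{P(V>0)}{P(V<0)}\cdot\frac{\mathrm Ee^{-bV_+^2}}{\mathrm Ee^{-bV_-^2}}.
$$
It remains to show that the second factor exceeds one.

The ratio of the density of $V_-$ to that of $V_+$ is proportional to $e^{10u}(1-u)_+/(1+u)$, which is log-concave for $u\ge0$. So it exceeds one exactly on an interval. Hence the distribution functions satisfy $F_+\ge F_-$ up to some point $u_*$, and $F_+\le F_-$ after it. Therefore
$$
\mathrm Ee^{-bV_+^2}-\mathrm Ee^{-bV_-^2}=\int_0^\infty2bu\,e^{-bu^2}(F_+-F_-)\,du\ \ge\ be^{-bu_*^2}\,(\mathrm EV_-^2-\mathrm EV_+^2).
$$
Direct integration gives $\mathrm EV_+^2=8/75$ and $\mathrm EV^2=11/25$. Since $\mathrm EV^2$ is a weighted average of $\mathrm EV_+^2$ and $\mathrm EV_-^2$, the right side is positive. ∎
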